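\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\epsilon}
\newcommand{\Eb}{\overline{E}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{The Pareto frontier of an overloaded, partially lossy\\ queueing system at every time scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a server with $K$ channels shared by two classes. \emph{Eager} jobs are either blocked or hold one channel until they finish. \emph{Tolerant} jobs have exponential sizes, wait in a queue, and use all the remaining capacity. The optimal tradeoff between blocking and delay has been characterized in the limit where eager jobs are infinitely short. We study it without this limit, over all non-anticipative, size-blind admission policies. We assume that the two classes overload the server together but not separately, that $K$ exceeds a constant, and that the eager holding time has finite variance, a bounded hazard rate and a density of bounded variation.

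Let $T$ be the mean holding time in units of the mean tolerant size, let $w$ be the fraction of capacity that may be left idle, and put $\ell=\log(\min\{1,T^{-1/3}+1/K\}/w)$. Uniformly in $K$, $T$, and $\ell$ above a constant, the least mean queue length is of order
\[
\ell+T^{1/3}\ell^{2/3}+T\ell\min\{\ell,K\}/K^2 .
\]
When $1\ll\ell\ll\min\{K,T\}$ we find the exact leading term, which depends on the holding time only through its mean. A three-parameter family of policies attains both results. For exponential holding times, the queue-length thresholds that are optimal for short eager jobs can be worse than optimal by a power of $T$.
\end{abstract}

\section{Introduction}

This paper concerns a server shared by a loss class and a delay class. Jobs of the first class are \emph{eager}: each must be given a channel on arrival or be turned away. Jobs of the second class are \emph{tolerant}: they queue for whatever capacity the eager jobs leave. The standard example is a link that carries voice calls and data, and we refer to eager jobs as \emph{calls}. Admitting more calls lowers the blocking probability and lengthens the tolerant queue. The basic question is which pairs of blocking probability and mean delay are efficient, and which policies produce them.

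Chaudhary, Kavitha and Nair \cite{CKN} answer this question in the short-frequent-jobs (SFJ) limit, where calls are infinitely shorter than tolerant jobs. In that limit, a change of admission rule changes the speed of the tolerant server at once. The queue becomes a birth--death process, and threshold policies span the Pareto frontier: admit as much as possible when the queue is short, and as little as possible when it is long. In voice and data systems, however, calls are often far longer than data jobs, and that is when large delays arise \cite{WMF}.

We characterize the frontier with no assumption on the relative time scales. Each call occupies one of $K$ channels for a mean time $T$, measured in units of the mean tolerant job size. Tolerant sizes are exponential, holding times follow a general law subject to a regularity condition, and $K$ is larger than a constant. We treat the case where each class alone fits on the server but the two together do not, so that admission control is needed for stability. The blocking probability is then an affine function of the fraction $w$ of capacity left idle, which we call the \emph{waste}. Our results are as follows.

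First, we determine the least mean queue length up to constant factors, uniformly in $K$, $T$ and $w$ (Theorem~\ref{thm:order}). The only exception is a window of values of $w$ of order $1/K$, which occurs when $T$ is at least of order $K^3$, and across which the frontier can fall by an arbitrarily large factor. The answer contains a cube-root law. For $1\le T\le K^3$, the optimal queue length follows the heavy-traffic order $1/w$ until it reaches $T^{1/3}$. After that it grows only polylogarithmically in $1/w$. The reason is that admission control does not set the speed of the tolerant server. It sets the \emph{rate of change} of that speed, which is at most of order $1/T$.

Second, for many channels and long calls, and over a wide range of small $w$, we compute the frontier up to a factor $1+o(1)$ (Theorem~\ref{thm:sharp}). The formula is an explicit one-dimensional minimum. It involves the holding time distribution only through its mean, although the policy may use the ages of all calls in progress.

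Third, both results are attained by policies that switch between two caps on the number of calls. In contrast, for exponential holding times, all policies whose admission probability is a non-increasing function of the queue length alone can be polynomially far from the frontier (Theorem~\ref{thm:sep}). This includes the threshold family of \cite{CKN}.

Section~\ref{sec:model} describes the system. Section~\ref{sec:main} states the results and explains the main steps, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\subsection*{Related Literature}

The achievable region of the eager/tolerant system was studied for static policies in \cite{KS,KNS} and for dynamic policies in \cite{CKN}, in each case under the SFJ limit. Our model is the capacity division model of those papers. The analysis in \cite{CKN} allows other ways of serving eager jobs as well, but requires the tolerant queue to be stable under each admission rule that is used. Here it is unstable under full admission.

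The same system appears in older work on integrated voice and data. Weinstein, Malpass and Fischer \cite{WMF} showed that very long data queues can build up, and Gaver and Lehoczky \cite{GL} developed approximations for them. Delcoigne, Prouti\`ere and R\'egni\'e \cite{DPR} compare such systems with their fast and slow limits. Markov decision formulations give structural properties of optimal policies \cite{VE}. We know of no earlier result that gives the order of the optimal tradeoff for long calls.

When an arrival or service rate can be changed instantly and its cost is linear, the optimal queue length is logarithmic in the inverse of the efficiency loss; see Neely \cite{Neely} and the recent work of Qu and Varma \cite{QV}. This corresponds to the first of the three terms in Theorem~\ref{thm:order}. The other two come from the time needed to change the rate. That slow departures limit the repair of admission errors is also a theme of measurement-based admission control \cite{GT}.

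Two calculations for uncontrolled processes lie behind our formula. The exponents $1/3$ and $2/3$ are those of Brownian motion with parabolic drift \cite{Groen}, which Newell \cite{Newell} used for a queue passing through saturation. The constant in Corollary~\ref{cor}(ii) appears in the tail of the area under an M/M/1 busy period \cite{GP,DM}. Our contribution is to show that a combination of these two effects determines the optimum over all admission policies.

\section{System Description}
\label{sec:model}

The server has unit speed and consists of $K$ channels of speed $1/K$. Tolerant jobs arrive as a Poisson process of rate $\rho$ and have exponential sizes of mean one. Calls arrive as a Poisson process of rate $\lambda=\alpha K/T$. An admitted call holds one channel for a time $TS$, where $S$ has distribution $G$ and mean one. Thus $\alpha$ is the offered eager load. All these primitives are independent, and the system starts empty. In the notation of \cite{CKN}, $\rho=\rho_\tau$, $\alpha=\rho_\e$ and $T=K\mu_\tau/\mu_\e$, so the SFJ limit is $T\to0$. Write
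\[
\beta=1-\rho,\qquad \Delta=\alpha-\beta,\qquad \Gb=1-G .
\]
\begin{enumerate}[{\bf A}.1]
\item $0<\beta<\alpha<1$. That is, each load is below one and their sum is above one.
\item $G$ has a finite second moment, a density $g$ of bounded variation, and a bounded hazard rate $h=g/\Gb$.
\end{enumerate}
Assumption {\bf A}.2 holds for phase-type and lognormal laws, and for Pareto laws with finite variance. As for {\bf A}.1, if the loads sum to less than one, there is little to trade off for large $K$. A fixed cap of $\lfloor(\alpha+\beta)K/2\rfloor$ calls then gives exponentially small blocking and a bounded mean queue.

\subsection{Dynamic schedulers}

\begin{enumerate}[{\bf B}.1]
\item A call that finds a free channel is admitted or blocked on the basis of the observed history and independent randomization. The policy does not see future arrivals or the sizes of unfinished jobs. Admitted calls are never dropped.
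\item Tolerant jobs use all the capacity left by the calls, in an order that is blind to their sizes.
\end{enumerate}
These four assumptions are in force throughout. The letters $c$ and $C$ denote positive constants that depend only on $(\alpha,\beta,G)$, unless stated otherwise, and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

Let $X(t)$ be the number of calls and $N(t)$ the number of tolerant jobs present. The \emph{surplus speed} of the tolerant server is
\[
v(t)=1-X(t)/K-\rho=\beta-X(t)/K .
\]
Let $A_\tau$ count tolerant arrivals, $A_\e$ all call arrivals, and $D_\e$ the departures of admitted calls. Let $D_\tau$ count potential tolerant completions. It has intensity $\rho+v$ and is obtained by thinning an independent unit-rate Poisson process. A potential completion is wasted if $N=0$, and $I$ counts the wasted ones. The observed history is $\F_t$, and $Y(s,t]$ means $Y(t)-Y(s)$. Then
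\begin{equation}\label{eq:N}
N(t)-N(s)=-\int_s^t v(u)\,du-M(s,t]+I(s,t],
\end{equation}
where $M(t)=D_\tau(t)-A_\tau(t)-\int_0^t v$ is a martingale whose jumps have size one and total intensity at most two. The intensity of $D_\e$ is $(K/T)H(t)$, where
\[
H(t)=\frac1K\sum_{\text{calls present at }t}h(\text{age}/T)\le \sup h .
\]

For random variables or events indexed by a time $s$, put
\[
\Eb\,Y=\limsup_{t\to\infty}\frac1t\int_0^tE\,Y(s)\,ds,\qquad \Pb(\mathcal E)=\Eb\,\mathbf 1_{\mathcal E}.
\]
These averages are subadditive and unchanged by a shift of $s$, and they obey the Markov and H\"older inequalities. The tolerant metric is $\Nb=\Eb N$, which by Little's law is proportional to the mean sojourn time. The eager metric is $P_B=\limsup_t E[\text{calls blocked by time }t]/(\lambda t)$.

\subsection{Conservation and the Pareto frontier}

Define the \emph{waste} of a policy as $\omega=\beta-\alpha(1-P_B)$.

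\begin{lemma}\label{lem:cons} {\bf [Conservation]}
If $\Nb<\infty$, then $EN(t)=o(t)$, $\Eb v=\omega$, $\liminf_t t^{-1}\int_0^tEv\ge0$, and $\Eb\,I(s,s+t]=\omega t$ for each $t>0$.
\end{lemma}

So a stable policy has $P_B=\Delta/\alpha+\omega/\alpha$ with $\omega\ge0$, and $\omega$ is the fraction of capacity left idle. The Pareto frontier is described by
\[
N^*(w)=\inf\{\Nb:\ \omega\le w\},\qquad 0<w\le\beta,
\]
where the infimum is over all policies satisfying {\bf B}.1--2.

\subsection{Some example policies}

\noindent{\bf Static policies} base admission only on the history of the calls and on independent randomization.

\smallskip\noindent{\bf Queue-length policies} admit a call that finds a free channel with probability $p(N)$, where $p$ is non-increasing. The threshold family of \cite{CKN}, with full admission and full blocking as its extremes, has $p=1$ below a level $L$ and $p=0$ above it.

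\smallskip\noindent{\bf Two-cap policies} have integer parameters $L\ge1$ and $R\le U\le K$. When $N<L$, a call is admitted if $X<U$. When $N\ge L$, it is admitted if $X<R$. These are nested policies in the sense of \cite{CKN}, with two sub-policies.

\section{The Pareto Frontier}
\label{sec:main}

We measure the waste on a logarithmic scale:
\[
w_0=\min\{1,\ T^{-1/3}+1/K\},\qquad \ell=\log(w_0/w).
\]

\subsection{Main results}

\begin{thm}\label{thm:order} {\bf [Order of the frontier]}
Assume {\bf A}.1--2 and {\bf B}.1--2. There are constants $K_0,\ell_0,C_0$, depending only on $(\alpha,\beta,G)$, such that the following hold for all $K\ge K_0$, $T>0$ and $w\in(0,\beta]$.
\begin{enumerate}[(i)]
\item If $\ell\ge\ell_0$, then
\begin{equation}\label{eq:order}
N^*(w)\asymp \ell+T^{1/3}\ell^{2/3}+\frac{T\ell\min\{\ell,K\}}{K^2}.
\end{equation}
\item If $\ell\le\ell_0$ and $w\ge C_0/K$, then $N^*(w)\asymp1/w$.
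\end{enumerate}
In both cases a two-cap policy attains the upper bound.
\end{thm}

For $T\le1$, \eqref{eq:order} is of order $\log(1/w)$, as it would be with instant control of the speed. For $K\ll T\ll K^3$, the frontier passes through four forms as $w$ decreases:
\[
\frac1w,\qquad T^{1/3}\ell^{2/3},\qquad \frac{T\ell^2}{K^2},\qquad \frac{T\ell}{K}.
\]
The values of $w$ that the theorem omits lie between $e^{-\ell_0}/K$ and $C_0/K$, and exist only if $T\ge cK^3$. For $T\ge K^3$, the theorem shows that the frontier falls from order $T/K^2$ to order $K$ across this window. Thus a change of order $1/K$ in the blocking probability can change the optimal delay by an arbitrarily large factor.

To state the exact asymptotics, define
\[
F(z)=\alpha(e^{-z}-1+z)-\beta(e^z-1-z),\qquad z_*=\log(\alpha/\beta),
\]
and
\begin{equation}\label{eq:Phi}
\Phi(\ell)=\min_{0<z\le z_*}\left\{\rho Kz+\frac{T\ell^2}{4K^2F(z)}\right\}.
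\end{equation}

\begin{thm}\label{thm:sharp} {\bf [Exact frontier for long calls]}
Assume {\bf A}.1--2 and {\bf B}.1--2, and fix $(\alpha,\beta,G)$. Let $K,T,w$ vary in any way such that $\ell\to\infty$, $\ell/K\to0$ and $\ell/T\to0$. Then
\[
N^*(w)=(1+o(1))\,\Phi(\ell),
\]
and two-cap policies with waste at most $w$ attain $\Nb=(1+o(1))\Phi(\ell)$.
\end{thm}

No relation between $K$ and $T$ is assumed, and $\Phi$ does not depend on $G$. In this regime the two-cap family is asymptotically Pareto-complete. Knowing the ages of the calls brings no first-order gain.

\begin{cor}\label{cor}
Under the conditions of Theorem~\ref{thm:sharp}:
\begin{enumerate}[(i)]
\item if $T\ell^2/K^3\to0$, then $\displaystyle N^*(w)\sim\frac32\Big(\frac{\rho^2T\ell^2}{\Delta}\Big)^{1/3}$;
\item if $T\ell^2/K^3\to\infty$, then $\displaystyle N^*(w)\sim\frac{T\ell^2}{4K^2\,[(\alpha+\beta)\log(\alpha/\beta)-2\Delta]}$.
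\end{enumerate}
\end{cor}

The last result shows that neither of the two simpler policy classes suffices.

\begin{thm}\label{thm:sep} {\bf [Static and queue-length policies]}
Assume {\bf A}.1--2 and {\bf B}.1--2.
\begin{enumerate}[(i)]
\item Every static policy with waste at most $w$ has $\Nb\ge c/w$.
\item If holding times are exponential and $K\ge K_0$, every queue-length policy with waste at most $\beta/(16K)$ has $\Nb\ge\beta T/(4K)$.
\end{enumerate}
\end{thm}

Part (i) is the familiar heavy-traffic bound, included for comparison. As an example, take exponential holding times, $T=K^3$ and $w=K^{-2}$. Every static policy and every queue-length policy with this waste has $\Nb\ge cK^2$, whereas $N^*(w)\asymp K\log^2K$.

\subsection{Main steps of the analysis}

The scales in the theorems can be understood as follows. Reversing a surplus speed $b$ takes a time of order $bT$, during which about $b^2T$ jobs leave the queue. A stock of $b^2T$ jobs can be exhausted in two ways. The tolerant class can fluctuate by $b^2T$ in time $bT$, with probability about $e^{-cb^3T}$. Alternatively, a lull in call arrivals can create the surplus $b$, with probability about $e^{-cKb}$. Both exponents reach order $\ell$ when $b$ is of order
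\begin{equation}\label{eq:b}
b_\ell=(\ell/T)^{1/3}+\ell/K .
\end{equation}
While $b_\ell$ is small, the frontier is of order $Tb_\ell^2$.

For the lower bounds we force one of these events, or their best combination, and read the resulting waste from \eqref{eq:N}. For the upper bounds we place both caps within $O(Kb_\ell)$ of $\beta K$. We then control the waste by looking back to the last time at which the lower cap was binding.

With general holding times there is a further difficulty. The speed at which the system can react depends on the departure rate $H$, and a policy can influence $H$ through the ages of the calls. The next lemma limits this influence.

\begin{lemma}\label{lem:filter} {\bf [Departure rate]}
There is a finite signed measure $m$ on $[0,\infty)$, of total mass one and depending only on $G$, such that for every policy, every $t\ge0$ and every $\eta\in(0,1)$,
\[
P\left(\Big|H(t)-\beta+\int v(t-Tu)\,m(du)\Big|>\eta\right)\le2e^{-c\eta^2K}.
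\]
Here $X=0$ and $v=\beta$ at negative times.
\end{lemma}

In the regime of Theorem~\ref{thm:sharp}, an efficient policy must keep $v$ near zero. By the lemma it then has $H$ near $\beta$, whatever $G$ is. This is why $\Phi$ does not depend on $G$.

Lemmas~\ref{lem:cons} and~\ref{lem:filter} are proved in Appendix~\ref{app:eager}. Two-cap policies are analysed in Appendix~\ref{app:cap}, and the three theorems are proved in Appendices~\ref{app:order}--\ref{app:sep}.

\section{Concluding remarks}
\label{sec:conc}

For an overloaded many-channel system with fixed-rate calls, we have found the order of the blocking--delay frontier at every ratio of time scales, apart from one narrow window. We have also found its leading term when calls are long and $1\ll\ell\ll\min\{K,T\}$. In that regime, efficient control keeps the number of calls close to $\beta K$ even when the queue is long, and adjusts it by only a small fraction of the channels.

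Several cases remain open. These include small $K$, total load close to one, and deterministic holding times, for which the proof of Lemma~\ref{lem:filter} breaks down. Our lower bounds use the fact that a call is served at a fixed rate. They need not hold if calls can speed up to absorb idle capacity, as under limited processor sharing. The model in which each tolerant job can use only one channel also needs a separate analysis.

\appendix

\section{Conservation and the Eager Class}
\label{app:eager}

We use Bernstein's inequality for martingales \cite{vdG} in the following form. Suppose a martingale starts at zero, has jumps bounded by a constant, and has predictable variation at most $V$. Then its maximum modulus exceeds $x$ with probability at most $2\exp(-c\min\{x^2/V,x\})$. In particular, that maximum has $L^p$ norm at most $C_p(1+\sqrt V)$.

We attach a holding time to every call, admitted or not. Let $X^\infty\ge X$ and $D^\infty$ be the occupancy and the departure process of the M/G/$\infty$ queue fed by all calls. Then $X^\infty(t)$ is Poisson with mean at most $\alpha K$. Also, $D^\infty$ is a Poisson process of intensity at most $\lambda$ whose points include those of $D_\e$.

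\begin{proof}[Proof of Lemma~\ref{lem:cons}]
The function $EN(t)$ is $1$-Lipschitz and starts at zero, so $\int_0^tEN\ge(EN(t))^2/2$. Hence $\Nb<\infty$ gives $EN(t)=o(t)$. By \eqref{eq:N}, $\int_0^tEv=EI(t)+o(t)$. A call's holding time is independent of its admission. Therefore $\int_0^tEX$ differs from $T\,E[\text{calls admitted by }t]$ by at most $\lambda T^2E[S^2]/2$, and $\Eb v=\omega$. Finally, $\int_0^uEI(s,s+t]\,ds=t\,EI(u)+O(t^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let a hat denote the Laplace transform on $\operatorname{Re}p\ge0$. The Paley--Wiener theorem \cite[Ch.~2]{GLS} states that if $k\in L^1(0,\infty)$ and $1+\hat k$ has no zero on this half-plane, then $1/(1+\hat k)=1+\hat r$ for some $r\in L^1(0,\infty)$. Take $k=\Gb-g$, so that $1+\hat k(p)=(1+p)(1-\hat g(p))/p$. This equals one at $p=0$. It is nonzero elsewhere, because $|\hat g(p)|<1$ for $p\ne0$. As $g$ has bounded variation, $(1+p)\hat g(p)$ is the transform of a finite signed measure. Hence so is
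\[
\hat m(p)=\frac{(1+p)\hat g(p)}{1+\hat k(p)}=\frac{\hat g(p)}{\widehat{\Gb}(p)} .
\]
Thus $g=\Gb*m$ almost everywhere, and $\hat m(0)=1$. Put
\[
\varphi(x,S)=h(x)\ind{S>x}-\int_{[0,x]}\ind{S>x-u}\,m(du).
\]
The function $\varphi$ is bounded, $E\varphi(x,S)=0$ for almost every $x$, and $\int_0^\infty E|\varphi(x,S)|\,dx\le1+\|m\|$. If calls are admitted at times $t_i$ with holding times $TS_i$, then
\[
KH(t)-\int X(t-Tu)\,m(du)=\sum_{t_i\le t}\varphi\big((t-t_i)/T,\,S_i\big).
\]
Fix $t$, and enlarge the filtration by revealing each $S_i$ just after the admission decision. The sum restricted to $t_i\le s$ is then a martingale in $s\le t$. Its jumps are bounded, and its predictable variation is at most $\lambda T\int E\varphi(x,S)^2dx\le CK$. Bernstein's inequality completes the proof.
\end{proof}

Next we show that the number of calls stays close to any cap that is not too high. Fix $a$ such that $\alpha\int_0^a\Gb\ge\beta+3\Delta/4$. Call a time $t\ge aT$ \emph{$\eta$-good} if:
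\begin{enumerate}[(G1)]
\item at least $(\beta+\Delta/2)K$ of the calls arriving in $(t-aT,t]$ would, if admitted, be present at $t$;
\item $A_\e(u,t]\ge\lambda(t-u)-\eta K/2$ for all $u\in[t-aT,t]$;
\item $D^\infty(u,t]\le\lambda(t-u)+\eta K/2$ for all $u\in[t-aT,t]$.
\end{enumerate}
Each condition fails with probability at most $2e^{-c_\eta K}$. For each one separately, failures at times spaced $aT$ apart are independent.

\begin{lemma}\label{lem:good}
Let $j\le(\beta+\Delta/2)K$. If $t$ is $\eta$-good and every call that finds $X<j$ during $(t-aT,t]$ is admitted, then $X(t)\ge j-\eta K$.
\end{lemma}
\begin{proof}
If no call is blocked in this interval, use (G1). Otherwise let $u$ be the last blocking time. Then $X(t)\ge j+A_\e(u,t]-D^\infty(u,t]$, and (G2) and (G3) apply.
\end{proof}

\section{Performance of Two-Cap Policies}
\label{app:cap}

For a two-cap policy write $R=(\beta-b^-)K$ and $U=(\beta+b^+)K$. We always take $b^->0$ and $K\ge K_0$.

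\begin{lemma}\label{lem:reg}
For each $\eta>0$ there are positive $b_\eta,c_\eta,C_\eta$ such that $b^-,|b^+|\le b_\eta$ implies
\[
\Pb(|v|>\eta)+\Pb(|H-\beta|>\eta)\le C_\eta e^{-c_\eta K}.
\]
\end{lemma}
\begin{proof}
Let $b^-,|b^+|\le\eta'$. We have $X\le U$, and Lemma~\ref{lem:good} applies with $j=R$. So $P(|v(t)|>2\eta')\le6e^{-c_{\eta'}K}$ for $t\ge aT$. Since $|v|\le1$,
\[
\Big|\int v(t-Tu)\,m(du)\Big|\le2\eta'\|m\|+\int\ind{|v(t-Tu)|>2\eta'}\,|m|(du).
\]
By Markov's inequality, the last integral exceeds $\eta'$ with $\Pb$-probability at most $6\|m\|e^{-c_{\eta'}K}/\eta'$. Take $\eta'$ small and apply Lemma~\ref{lem:filter}.
\end{proof}

Fix $b_0\le\min\{\Delta,\beta\}/2$ so small that $b^-,|b^+|\le b_0$ implies
\begin{equation}\label{eq:H}
\Pb\big(H\notin[\beta/2,\ \beta+\Delta/2]\big)\le Ce^{-cK}.
\end{equation}
All two-cap policies below satisfy $b^-,|b^+|\le b_0$. For an integer $x<R$, the upward and downward jumps of $\min\{X,x+1\}$ have the same long-run rate. Hence
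\[
\alpha\Pb(X\le x)=\Eb\big[H\ind{X\le x+1}\big]\le(\beta+\Delta/2)\,\Pb(X\le x+1)+Ce^{-cK}.
\]
Iterating this, and noting that only $j\le K$ matters, gives
\begin{equation}\label{eq:geo}
\Pb(X\le R-j)\le Ce^{-cj}\qquad(j\ge0).
\end{equation}

\begin{lemma}\label{lem:mean} {\bf [Mean queue length]}
Let $\xi=(X-R)^+/K$. Then
\[
\Nb\le L+\frac2{b^-}+\frac{CT}{b^-}\big(\Eb\xi^3+e^{-cK}\big),
\]
and the last term may be omitted if $U=R$.
\end{lemma}
\begin{proof}
If $N(t)\ge L$, let $\sigma$ be the start of the current excursion in $\{N\ge L\}$ and put $Y(t)=\int_\sigma^t\xi$. Otherwise put $Y(t)=0$. During an excursion no completion is wasted, and $v\ge b^--\xi$. So \eqref{eq:N} gives
\[
N(t)-L\le V(t)+\big(Y(t)-b^-(t-\sigma)/2\big)^+,\qquad V(t)=\sup_{u\le t}\big\{-M(u,t]-b^-(t-u)/2\big\}.
\]
The process $V$ is the reflection at zero of $-M(t)-b^-t/2$. As in Kingman's bound, $0\le EV(t)^2\le2t-b^-\int_0^tEV$, so $\Eb V\le2/b^-$. Over an excursion or an initial part of it, say $[\sigma,\sigma')$, the second term has integral at most $Y(\sigma'-)^2/b^-=(2/b^-)\int_\sigma^{\sigma'}Y\xi$. Thus
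\[
\Nb\le L+2/b^-+(2/b^-)\,\Eb[Y\xi].
\]
If $U=R$, then $\xi=0$ and we are done.

Otherwise consider $Y\xi^2$. It has no upward jumps, since $\xi$ cannot increase while $N\ge L$. It grows at rate at most $\xi^3$, and falls by at least $Y\xi/K$ at each call departure. As it starts at zero and is nonnegative, $\Eb[Y\xi H]\le T\,\Eb\xi^3$. By \eqref{eq:H} and the Cauchy--Schwarz inequality,
\[
\Eb[Y\xi]\le(2T/\beta)\,\Eb\xi^3+Ce^{-cK}\big(\Eb[Y^2\xi^2]\big)^{1/2}.
\]
If $Y(t)\xi(t)>xT$, then $t-\sigma>xT$ and $X>R$ throughout $[\sigma,t]$. So more than $R$ calls of age above $xT$ are present. The number of such calls in the M/G/$\infty$ queue is Poisson with mean at most $\alpha K\int_x^\infty\Gb\le CK/x$. Since $R\ge\beta K/2$, its third factorial moment gives $P(Y\xi>xT)\le C/x^3$. Hence $\Eb[Y^2\xi^2]\le CT^2$.
\end{proof}

In particular $\Nb<\infty$, so Lemma~\ref{lem:cons} applies to these policies. Let
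\[
\B=\{N\ge L,\ X\ge R\},\qquad d_0=9/\Delta+3 .
\]
Outside $\B$, a call is blocked only if $X=U$. Just after an exit from $\B$ we have $N\ge L-1$ and $v\le b^-+1/K$.

\begin{lemma}\label{lem:return} {\bf [Return to $\B$]}
For each $d>0$ there are an integer $n$ and constants $c_d,C_d>0$ with the following property. Let $b^-\le b\le b^+$, $L\le d\,b^2T$ and $k=\min\{Kb,Tb^3\}$. Then
\[
\Pb\big(\B\text{ is not visited in }[s-nbT,s]\big)+\Pb\Big(\min_{[s,s+bT]}N\le L-d_0b^2T\Big)\le C_de^{-c_dk}.
\]
\end{lemma}
\begin{proof}
We may assume $k\ge1$, so that $1/K\le b$ and $1\le b^2T$. Take $n\ge4(d+d_0)/3$ and let $W=[s-nbT,s+bT]$. Except with $\Pb$-probability $C_de^{-c_dk}$, we have $v(s-nbT)\le2b$ and, for all $u<u'$ in $W$,
\begin{equation}\label{eq:lln}
|M(u,u']|\le b^2T,\qquad \frac{(D_\e-A_\e)(u,u']}{K}\le\frac b4-\frac{\Delta(u'-u)}{2T}.
\end{equation}
The bound on $v$ follows from \eqref{eq:geo}, and the bound on $M$ from Bernstein's inequality. For the last bound, write $D_\e-A_\e$ as $(K/T)\int(H-\alpha)$ plus a martingale. By Bernstein's inequality, the martingale oscillates by at most $Kb/8$ on $W$. By \eqref{eq:H} and Markov's inequality, $T^{-1}\int_W(H-\alpha+\Delta/2)^+\le b/8$.

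Suppose these bounds hold. Let $\sigma<t$ in $W$ be such that $\B$ is avoided on $(\sigma,t]$ and $v(\sigma)\le2b$, and let $u\in(\sigma,t]$. If no call is blocked in $(\sigma,u]$, then \eqref{eq:lln} gives $v(u)\le9b/4-\Delta(u-\sigma)/(2T)$. Otherwise $v\le-b$ at the last blocking time, and so $v(u)\le-3b/4$. In both cases
\[
v(u)\le-\tfrac34b+\big(3b-\Delta(u-\sigma)/(2T)\big)^+ .
\]
Integrating and using \eqref{eq:N}, we obtain
\begin{equation}\label{eq:rise}
N(t)\ge N(\sigma)+\tfrac34b(t-\sigma)-(d_0-2)b^2T .
\end{equation}
If $\B$ were avoided on $[s-nbT,s]$, these two bounds would give $v(s)<0$ and $N(s)\ge L$. The state at $s$ would then be in $\B$, a contradiction. So $\B$ is visited. Now let $t\in[s,s+bT]$ with $N(t)<L$, and let $\sigma$ be the last exit from $\B$ up to time $t$. Then \eqref{eq:rise} gives $N(t)\ge L-1-(d_0-2)b^2T>L-d_0b^2T$.
\end{proof}

\begin{lemma}\label{lem:waste} {\bf [Waste]}
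Let $b^-\le b\le1$, $\min\{Kb,Tb^3\}\ge1$ and $p>1$. Then
\[
\omega\le C_p\,b\ \Pb\Big(\min_{[s,s+bT]}N=0\Big)^{1-1/p}.
\]
\end{lemma}
\begin{proof}
The count $I(s,s+bT]$ vanishes unless $N$ reaches zero. Applying \eqref{eq:N} at the last wasted completion shows that it is at most $\int_s^{s+bT}v^++\sup_{u\le bT}|M(s,s+u]|$. By \eqref{eq:geo} and Bernstein's inequality, this bound has $L^p(\Eb)$ norm at most $C_p\big(bT(b+1/K)+1+\sqrt{bT}\big)\le C_pb^2T$. Now use H\"older's inequality and Lemma~\ref{lem:cons}.
\end{proof}

\section{Proof of Theorem~\ref{thm:order}}
\label{app:order}

\subsection{Upper bounds}

For (ii), take $L=1$ and $R=U=\lceil(\beta-\min\{w,b_0\}/2)K\rceil$. By \eqref{eq:geo}, $\omega=\Eb v\le w/2+C/K\le w$ if $C_0$ is large. Lemma~\ref{lem:mean} gives $\Nb\le C/w$.

For (i), let $\ell\ge1$ and let $\kappa\ge2$ be a large constant. With $b_\ell$ as in \eqref{eq:b}, put
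\[
b=\min\{\kappa b_\ell,\ b_0/2\},\qquad R=\lceil(\beta-b)K\rceil,\qquad U=\lceil(\beta+b)K\rceil .
\]
Then $Kb\ge2$, so $b/2\le b^-\le b\le b^+\le2b$ and $\xi\le3b$. Since $e^{-cK}\le Cb^3$, Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:meanb}
\Nb\le L+4/b+Cb^2T .
\end{equation}

\noindent{\bf Case 1: $b=\kappa b_\ell$.} Here $\min\{Kb,Tb^3\}\ge\kappa\ell$, $b\le\kappa\ell w_0$ and $\ell\le K$. Take $L=\lceil d_0b^2T\rceil$. Lemma~\ref{lem:return} with $d=d_0+1$ and Lemma~\ref{lem:waste} with $p=2$ give $\omega\le C\kappa\ell w_0e^{-c\kappa\ell}$, where $c$ and $C$ do not depend on $\kappa$. Fix $\kappa$ so that this is at most $w_0e^{-\ell}=w$ for all $\ell\ge1$. By \eqref{eq:meanb}, $\Nb\le CTb_\ell^2$, which is bounded by a constant times \eqref{eq:order}.

\smallskip\noindent{\bf Case 2: $b=b_0/2$.} Here $\ell\ge c\min\{K,T\}$, and hence $w_0\ge c/\ell$. For a large constant $\kappa'$, put
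\[
n=\lceil\kappa'(\ell/K+\ell/T)\rceil,\qquad t=naT,\qquad L=\lceil2t\rceil .
\]
We may assume $n\ge16/b$. Let $s\ge t+aT$.

We first bound the measure of the times in $(s-t,s]$ that are not $(b/2)$-good. Let $aTJ$ be the measure of those at which a given one of (G1)--(G3) fails. Then $J$ is an average, over an offset in $[0,aT)$, of sums of $n$ independent indicators, each with mean at most $2e^{-c_1K}$. Jensen's inequality gives $Ee^{c_1KJ}\le3^n$. So $P(J\ge bn/48)\le e^{-cKn}$ for $K\ge K_0$. Except with probability $3e^{-cKn}$, the times that are not good therefore have measure at most $bt/16$.

Suppose this holds and $N(s)=0$. If $N\ge L$ somewhere in $[s-t,s]$, then $D_\tau(s-t,s]\ge2t$. Otherwise Lemma~\ref{lem:good} with $j=U$ gives $v\le-b/2$ at every good time in $[s-t+aT,s]$. The other times have measure at most $bt/8$, so $\int_{s-t}^sv\le-bt/4$. Then \eqref{eq:N} forces $M(s-t,s]\ge bt/4$. Each alternative has probability at most $2e^{-ct}$. Hence
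\[
\omega\le\Pb(N=0)\le3e^{-cKn}+4e^{-ct}\le7e^{-c\kappa'\ell}\le w_0e^{-\ell}
\]
when $\kappa'$ is large. As $\ell/K+\ell/T\ge c$, \eqref{eq:meanb} gives $\Nb\le C(\ell+T\ell/K)$. If $\ell\ge cK$, this is bounded by a constant times \eqref{eq:order}. If not, then $\ell\ge cT$ and $T\ell/K\le C\ell$, with the same conclusion.

\subsection{Lower bounds}

Fix a policy with $\omega\le w$ and $\Nb<\infty$. Let $\mathcal E_s$ be an event determined by the increments of $A_\tau$ and $A_\e$ on $(s,s+t]$, with probability $p>0$ not depending on $s$. Conditioning on $\mathcal E_s$ changes neither the law of $N(s)$ nor the fact that $D_\tau$ has intensity $\rho+v$. By \eqref{eq:N},
\begin{equation}\label{eq:force}
EN(s)+\frac{EI(s,s+t]}{p}\ \ge\ E\Big[\int_s^{s+t}v+\rho t-A_\tau(s,s+t]\ \Big|\ \mathcal E_s\Big].
\end{equation}
We average over $s$, using Lemma~\ref{lem:cons}, for three choices of $\mathcal E_s$.

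\smallskip\noindent{\bf No tolerant arrivals.} We have $\rho+v\ge1-X^\infty/K$, and $X^\infty$ is independent of $\mathcal E_s$. So
\begin{equation}\label{eq:lb1}
\Nb\ge t\,(1-\alpha-we^{\rho t}).
\end{equation}

\noindent{\bf No call arrivals.} On this event, $K(v(s+u)-v(s))$ is the number of calls present at $s$ that leave by $s+u$. That number is independent of $\mathcal E_s$. A call with holding time $TS$ is counted for a set of $s$ of measure $\min\{TS,u\}$, which has mean at least $c\min\{T,u\}$. If $w\le\beta/2$, calls are admitted at a lower long-run rate of $(\beta-\omega)K/T\ge\beta K/(2T)$. So
\begin{equation}\label{eq:lb2}
\Nb\ge t\,\big(c\min\{1,t/T\}-we^{\lambda t}\big).
\end{equation}

\noindent{\bf Few tolerant arrivals.} Let $\mathcal E_s=\{A_\tau(s,s+t]\le\rho t-x\}$, where $\sqrt t\le x\le\rho t/2$. Stirling's formula gives $p\ge e^{-C_1x^2/t}$ for a constant $C_1$. Since $v(s+u)\ge v(s)-A_\e(s,s+u]/K$,
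\begin{equation}\label{eq:lb3}
\Nb\ge x-\frac{t^2}{2T}-wt\,e^{C_1x^2/t}.
\end{equation}

\noindent{\bf Part (i).} Take $\ell_0$ large. With $t=\ell/2$, \eqref{eq:lb1} gives $\Nb\ge c\ell$. Put $q=(\ell/T)^{1/3}$. The second term in \eqref{eq:order} is $Tq^2$, which is at most $\ell$ if $q\ge1$.

Suppose $\ell/K\ge q$. Then $w_0\le2\min\{1,\ell/K\}$, and \eqref{eq:lb2} with $t=T\ell/(2K)$ gives
\[
\Nb\ge cT(\ell/K)\min\{1,\ell/K\}.
\]
This is the third term in \eqref{eq:order}. When $q\le1$, the third term dominates the second.

Suppose $\ell/K<q$. Then the third term is at most the second, so we may assume $q<1$. We have $w_0\le2q$. Put $\gamma=\min\{\rho/2,(2C_1)^{-1/3}\}$, $t=\gamma Tq$ and $x=t^2/T$. Then $x\le\rho t/2$ and $x^2/t=\gamma^3\ell\ge1$. Now \eqref{eq:lb3} gives $\Nb\ge\gamma Tq^2(\gamma/2-2e^{-\ell/2})\ge cTq^2$.

\smallskip\noindent{\bf Part (ii).} Put $x=\gamma/w$ and $t=x^2$, for a small constant $\gamma\le e^{-\ell_0}$. If $x<2/\rho$, the bound $\Nb\ge\Pb(N>0)\ge\rho$ suffices. Otherwise $w<e^{-\ell_0}$, so $w_0<1$ and $w\ge e^{-\ell_0}T^{-1/3}$. Then \eqref{eq:lb3} gives
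\[
\Nb\ge\big(\gamma-\gamma^4e^{3\ell_0}-\gamma^2e^{C_1}\big)/w\ge c/w . \tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

In this appendix $b=b_\ell$, $r=bT$ and $y=b^2T$, and limits are taken as in the theorem. Then
\begin{equation}\label{eq:scales}
b\to0,\qquad Kb\ge\ell,\qquad Tb^3\ge\ell,\qquad w_0\le b\le\ell w_0 .
\end{equation}
Note also that $\Phi(\ell)\le\Phi(k\ell)\le k^2\Phi(\ell)$ for $k\ge1$.

\subsection{An exponential martingale}

For an interval $(s,s+t]$ define
\[
Z=Z_{s,s+t}=M(s,s+t]+\frac1K\int_0^t(D_\e-A_\e)(s,s+u]\,du .
\]
Since $v(s+u)\ge v(s)+(D_\e-A_\e)(s,s+u]/K$, equation \eqref{eq:N} gives
\begin{equation}\label{eq:IZ}
I(s,s+t]\ge\big(Z+tv(s)-N(s)\big)^+ .
\end{equation}
A jump of $D_\e$ or $A_\e$ at time $s+u$ contributes $\pm(t-u)/K$ to $Z$. For $\theta>0$, put
\begin{align*}
\Gamma=\int_0^t\Big[&(\rho+v(s+u))(e^\theta-1-\theta)+\rho(e^{-\theta}-1+\theta)\\
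&+\frac KT\Big(H(s+u)\big(e^{\theta(t-u)/K}-1\big)+\alpha\big(e^{-\theta(t-u)/K}-1\big)\Big)\Big]du .
\end{align*}
All intensities are bounded. So the change-of-intensity formula for point processes \cite[Ch.~VI]{Bre} gives $E[e^{\theta Z-\Gamma}\mid\F_s]=1$. Under the conditional law $Q$ with density $e^{\theta Z-\Gamma}$, the intensities of $D_\tau,A_\tau,D_\e,A_\e$ at time $s+u$ are multiplied by $e^{\theta}$, $e^{-\theta}$, $e^{\theta(t-u)/K}$, $e^{-\theta(t-u)/K}$ respectively.

Setting $v=0$ and $H=\beta$ in $\Gamma$, and expanding its first line to second order in $\theta$, gives
\[
\Lambda(\theta,t)=\rho\theta^2t-\frac{K^2}{T\theta}F(\theta t/K).
\]
Suppose $\theta=O(\ell/y)$ and $t=O(r)$. By \eqref{eq:scales}, $\theta=O(b)$, $\theta t/K=O(1)$, $\theta^2t=O(\ell)$ and $\theta t=O(y)$. Comparing integrands, we obtain
\begin{equation}\label{eq:approx}
\frac{|\Gamma-\Lambda|}{\ell}+\frac{|\partial_\theta\Gamma-\partial_\theta\Lambda|}{y}
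=O\Big(b+\frac1r\int_s^{s+t}\big(|v|+|H-\beta|\big)\Big).
\end{equation}

\begin{lemma}\label{lem:var}
Let $z$ attain the minimum in \eqref{eq:Phi}. Then $\Phi(\ell)\asymp y$ and $z\asymp\ell/(Kb)$. For every $t>0$, the choice $\theta=Kz/t$ satisfies
\[
\theta\Phi(\ell)-\Lambda(\theta,t)\ge\ell .
\]
Equality holds for some $t\asymp r$, and for this $t$ we have $\theta\asymp\ell/y$ and $\partial_\theta\Lambda(\theta,t)=\Phi(\ell)$.
\end{lemma}
\begin{proof}
We have $F'(z)=(e^z-1)(\alpha e^{-z}-\beta)$. So $F(z)\asymp z^2$ and $F'(z)\le Cz$ on $(0,z_*]$, and $F'(z_*)=0$. It follows that $\Phi(\ell)\asymp(T\ell^2)^{1/3}+T\ell^2/K^2\asymp y$ and that the minimum is interior.

Write $\Phi(\ell)=\rho Kz+\Sigma$, with $\Sigma=T\ell^2/(4K^2F(z))$. The first-order condition is $\rho K=\Sigma F'(z)/F(z)$. It implies $\Sigma\ge cKz$, so $\Sigma\asymp y$ and $z\asymp\ell/(Kb)$. For $\theta=Kz/t$,
\[
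\theta\Phi(\ell)-\Lambda(\theta,t)=\frac{Kz\Sigma}{t}+\frac{KtF(z)}{Tz}.
\]
The two terms have product $\ell^2/4$. So their sum is at least $\ell$, with equality when $\theta=\ell/(2\Sigma)$. At that point $t=Kz/\theta\asymp r$ and $K^2/(T\theta^2)=\Sigma/F(z)$. Hence
\[
\partial_\theta\Lambda=2\rho Kz+\frac{\Sigma}{F(z)}\big(F(z)-zF'(z)\big)=\rho Kz+\Sigma.\qedhere
\]
\end{proof}

\subsection{Lower bound}

It suffices to consider policies with $\omega\le w$ and $\Nb\le\Phi(\ell)$. All error terms below are uniform over such policies and over $s$. Fix $\gamma\in(0,1/2)$, put $\ell'=(1-\gamma)\ell$, and let $(\theta,t)$ be the pair that gives equality in Lemma~\ref{lem:var} for $\ell'$.

\smallskip\noindent{\bf Step 1: the departure rate is close to $\beta$.} The call intensities are $O(K/T)$, so $E|v(s+u)-v(s)|\le Cu/T$. By \eqref{eq:N},
\[
r\,E|v(s)|\le EN(s)+EN(s+r)+EI(s,s+r]+\sqrt{2r}+Cr^2/T .
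\]
Averaging gives $\Eb|v|\le Cb$. Lemma~\ref{lem:filter} then gives $\Eb|H-\beta|\le C(b+K^{-1/2})$.

Let $H_s(u)$ be the value that $H(s+u)$ would have if no call arrived or left after time $s$. It is $\F_s$-measurable, and on every path
\begin{equation}\label{eq:frozen}
|H(s+u)-H_s(u)|+|v(s+u)-v(s)|\le C\,(A_\e+D_\e)(s,s+u]/K .
\end{equation}
Put $\delta=(b+K^{-1/2})^{1/2}$, which tends to zero. Call $s$ \emph{regular} if
\[
|v(s)|+\frac1t\int_0^t|H_s(u)-\beta|\,du\le\delta .
\]
This event lies in $\F_s$. By \eqref{eq:frozen} and Markov's inequality, $\Pb(s\text{ is not regular})=O(\delta)$.

\smallskip\noindent{\bf Step 2: change of measure.} Condition on $\F_s$, with $s$ regular. The intensities change by bounded factors under $Q$, so $E_Q(A_\e+D_\e)(s,s+t]=O(Kb)$. By \eqref{eq:frozen}, the right side of \eqref{eq:approx} has $Q$-mean $o(1)$.

Under $Q$, the variable $Z-\partial_\theta\Gamma$ is a compensated sum of jumps. Its variance is
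\[
O\big(t+(t/K)^2Kt/T\big)=O(y^2/\ell).
\]
So, with $Q$-probability at least $1/2$, we have $Z=\Phi(\ell')+o(y)$ and $\Gamma=\Lambda+o(\ell)$. On this event $\theta Z-\Gamma=\ell'+o(\ell)$. Undoing the change of measure, we find deterministic $x=\Phi(\ell')-o(y)$ and $p=e^{-\ell'-o(\ell)}\le1$ such that
\[
P(Z\ge x\mid\F_s)\ge p\quad\text{whenever $s$ is regular.}
\]

\noindent{\bf Step 3: averaging.} Put $J=x+tv(s)-N(s)$. If $s$ is regular, \eqref{eq:IZ} gives $E[I(s,s+t]\mid\F_s]\ge pJ$. For any $s$ we have $E[Z\mid\F_s]\ge-t^2/(2T)$, and so $E[I(s,s+t]\mid\F_s]\ge J-Cy$. Together,
\[
J\le E[I(s,s+t]\mid\F_s]/p+Cy\,\ind{s\text{ is not regular}} .
\]
Average over $s$ and use Lemma~\ref{lem:cons}. Since $wt\le Cye^{-\ell}$,
\[
x-\Nb\le wt/p+o(y)=o(y).
\]
Thus $\Nb\ge(1-\gamma)^2\Phi(\ell)-o(y)$. Letting $\gamma\to0$ proves the lower bound.

\subsection{Upper bound}

Fix $\gamma\in(0,1/2)$ and put $\ell'=(1+\gamma)\ell$. We use the two-cap policy
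\[
L=\lceil\Phi(\ell')+\gamma y\rceil,\qquad R=\lceil(\beta-\eta b)K\rceil,\qquad U=\lceil(\beta+\kappa b)K\rceil,
\]
where the constants $\eta<1<\kappa$ are chosen below. The $O(\cdot)$ and $o(\cdot)$ terms may depend on $\gamma$, but $C$ does not.

\smallskip\noindent{\bf Step 1: reduction to a bounded window.} We have $L\le dy$ for a constant $d$. Apply Lemma~\ref{lem:return} with this $d$ and with $\kappa_0b$ in place of $b$, where $\kappa_0$ is a large integer. It gives an integer $n$, independent of $\gamma$, $\eta$ and $\kappa\ge\kappa_0$, such that $\B$ is visited in $[s-nr,s]$ except with $\Pb$-probability $O(e^{-2\ell})$. Put $\eta=\gamma/(7(n+1))$.

Cut $W=[s-nr,s+r]$ into cells of length $\delta r$, where $1/\delta$ is now a large fixed integer. Except with probability $O(e^{-2\ell})$, in every cell $M$ oscillates by at most $\eta y$ and $A_\e+D_\e$ increases by at most $\eta Kb$. Indeed, for one cell the two failure probabilities are at most
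\[
2\exp\big(-c\min\{\eta^2Tb^3/\delta,\ \eta y\}\big)\qquad\text{and}\qquad(C\delta/\eta)^{\eta Kb},
\]
and \eqref{eq:scales} applies when $\delta$ is small. On this event, $W$ contains at most $\kappa_1Kb$ call arrivals and departures, where $\kappa_1=(n+1)\eta/\delta$. Take $\kappa=\max\{\kappa_0,2\kappa_1\}$.

\smallskip\noindent{\bf Step 2: the waste.} Suppose the events of Step 1 hold and $N(t)=0$ for some $t\in[s,s+r]$. Let $\sigma\in W$ be the last exit from $\B$ before $t$. We claim that
\[
v(u)\le2\eta b+(D_\e-A_\e)(\sigma,u]/K\qquad(\sigma\le u\le t).
\]
If no call is blocked in $(\sigma,u]$, this follows from $v(\sigma)\le2\eta b$. Otherwise $X$ has reached $U$, so $v(u)\le-\kappa b+\kappa_1b\le-\kappa_1b$, which is at most the right side.

By \eqref{eq:N} and the claim, $Z_{\sigma,t}\ge L-1-2\eta(n+1)y$. Round $\sigma$ down and $t$ up to cell endpoints $\sigma'<t'$. Each rounding changes the martingale part of $Z$ by at most $\eta y$, and the integral part by at most $\eta(n+1)y$. By the choice of $\eta$, and since $y\to\infty$,
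\[
Z_{\sigma',t'}\ge\Phi(\ell').
\]

There are $O(1)$ pairs $(\sigma',t')$. For each, take $\theta=Kz/(t'-\sigma')$, where $z$ is the minimizer for $\ell'$. Then $\theta=O(\ell/y)$, because $t'-\sigma'\ge\delta r$. By Lemma~\ref{lem:reg} and Markov's inequality, $r^{-1}\int_W(|v|+|H-\beta|)$ is below any given positive constant, except with a $\Pb$-probability that is exponentially small in $K$. That probability is $O(e^{-2\ell})$, since $\ell/K\to0$. So \eqref{eq:approx} lets us assume $\Gamma\le\Lambda+\gamma\ell/2$ for every pair. By Lemma~\ref{lem:var} and $Ee^{\theta Z-\Gamma}=1$,
\[
P\big(Z_{\sigma',t'}\ge\Phi(\ell'),\ \Gamma\le\Lambda+\gamma\ell/2\big)\le e^{-(1+\gamma/2)\ell}.
\]
Hence $\Pb(\min_{[s,s+r]}N=0)=O(e^{-(1+\gamma/2)\ell})$. Lemma~\ref{lem:waste} with a large $p$, together with $b\le\ell w_0$, now gives $\omega\le w_0e^{-\ell}=w$ eventually.

\smallskip\noindent{\bf Step 3: the mean queue length.} Put $b'=\eta b$ and $j=\lceil(\beta+(d_0+3)b')K\rceil$. Lemma~\ref{lem:return}, with $b'$ in place of $b$ and $d/\eta^2$ in place of $d$, gives $\Pb(N\le L-d_0b'^2T)\to0$. With probability tending to one,
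\[
A_\e(s-b'T,s]\le2Kb'\qquad\text{and}\qquad|M(s-b'T,s]|\le b'^2T .
\]
On this event, $X(s)\ge j$ implies $v\le-(d_0+1)b'$ throughout $[s-b'T,s]$, and so $N(s)\ge N(s-b'T)+d_0b'^2T$. It follows that $\Pb(N<L,\ X\ge j)\to0$.

Balancing the jumps of $(X-j)^+$ gives $\Eb[H\ind{X>j}]\le\alpha\Pb(N<L,\ X\ge j)$. With \eqref{eq:H}, this shows $\Pb(X>j)\to0$. Now $\xi\le Cb'$ when $X\le j$, and $\xi=O(b)$ always. Hence $\Eb\xi^3\le Cb'^3+o(b^3)$. Since $b^-\ge b'/2$, $1/b\le y/\ell$ and $e^{-cK}=o(b^3)$, Lemma~\ref{lem:mean} gives
\[
\Nb\le L+C\eta^2y+o(y)\le(1+C\gamma+o(1))\,\Phi(\ell).
\]
Letting $\gamma\to0$ sufficiently slowly proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
In case (i), $\ell/(Kb)\to0$, so the minimizer in \eqref{eq:Phi} tends to zero. There $F(z)\sim\Delta z^2/2$, and we minimize $\rho x+T\ell^2/(2\Delta x^2)$ over $x=Kz$. In case (ii), the first term in \eqref{eq:Phi} is negligible, and the maximum of $F$ is $F(z_*)=(\alpha+\beta)z_*-2\Delta$.
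\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}
\label{app:sep}

We may assume $\Nb<\infty$.

\smallskip\noindent{\bf Part (i).} Under a static policy, $v$ is independent of $A_\tau$. The integral in \eqref{eq:force} then has a nonnegative lower time average, by Lemma~\ref{lem:cons}. So \eqref{eq:lb3} holds without the term $t^2/(2T)$. Take $x=\gamma/w$ and $t=x^2$, as in the lower bound of Theorem~\ref{thm:order}(ii).

\smallskip\noindent{\bf Part (ii).} Here $(N,X)$ is a Markov chain; let $\mathcal L$ be its generator. Put $f(n)=\beta-\alpha p(n)$, which is non-decreasing with $|f|\le1$. The surplus $v$ rises by $1/K$ at rate $(K/T)(\beta-v)$, and falls by $1/K$ at rate $(K/T)\alpha p(N)\ind{X<K}$. Let $\iota=(\rho+v)\ind{N=0}$ be the intensity of $I$. Direct computation gives
\begin{align*}
\mathcal L\,(Tv^2/2)&\ge vf(N)-v^2-\ind{X=K}+\frac{\beta-v}{2K},\\
\mathcal L\sum_{k=1}^Nf(k)&\ge-vf(N)-\iota,\\
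\mathcal L\,(-Nv)&\ge v^2-\iota-N/T .
\end{align*}
The second line uses the monotonicity of $f$. The sum of the three test functions is at most $T+2N$ in modulus, so its expectation at time $t$ is $o(t)$. Also $P(X=K)\le P(X^\infty\ge K)\le e^{-cK}$. Adding the three inequalities and averaging over time, we obtain
\[
\frac{\Nb}{T}\ge\frac{\beta-\omega}{2K}-e^{-cK}-2\omega .
\]
For $\omega\le\beta/(16K)$ and $K\ge K_0$, the right side is at least $\beta/(4K)$. \qed

\end{document}
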